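# A Direct Proof of the Lifting Theorem for Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Huynh and Riedel showed that the variational problem of an exponential family with tied parameters keeps its value when the mean parameters are required to be constant on the orbits of the lifting group. Their proof establishes that the whole optimization problem is symmetric and then uses convexity to symmetrize it. We give a shorter, self-contained proof that examines a single point, the mean of the model. A change of variables shows that this point is feasible for the lifted problem, and the inequality $e^t\ge 1+t$ shows that it is optimal. No invariance or convexity of the mean parameter space or of the dual function is needed, and nothing is averaged over the group. The proof covers discrete and continuous families, without assuming minimality or regularity.

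## 1 Introduction

Probabilistic models built from relational templates are often too densely connected for methods based on tree-width, yet many of their variables play interchangeable roles. *Lifted inference* takes advantage of this redundancy. Bui, Huynh and Riedel [1, 2] gave it a variational foundation by attaching a permutation group, the *lifting group*, to an exponential family with tied parameters. Their main theorem [1, Theorem 4] says that one variational variable per orbit of this group is enough.

The proof in [1] has two stages. The symmetry of the features is first transferred to the log-partition function, its dual, and the mean parameter space [1, Theorem 1]. A general lemma on symmetric convex programs, proved with the orbit-stabilizer theorem, is then applied [1, Lemma 1]. The simplest version we know is due to Bui, Huynh and Sontag [3, Section 3], who shorten the second stage to an average over the group; see also [7, Section 3]. Alternatively, one can argue that a unique optimizer inherits the symmetries of its problem, as Marks, Paccagnan and van der Wilk [6] do for $f$-divergences. Each of these arguments needs the objective and the feasible set to be invariant.

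In this work, we remove both stages. We rewrite the objective so that an upper bound, and a point attaining it, can be read off from one formula. Symmetry then has to be checked at that point only.

The two facts behind this argument are known. That the mean of the model solves the variational problem is classical [8, Theorem 3.4], and Dymetman [5, Corollaries 13 and 15] gives an elementary derivation from the nonnegativity of relative entropy. That the mean is constant on orbits is noted in [1, Section 3.3] as a consequence of Theorem 1 there, and is derived again from the lifting theorem and the classical fact in [1, Section 5.1]. We run this last implication in the opposite direction and verify both facts from the definitions. Our contribution is the resulting proof, which cites no result on exponential families, convex duality or groups.

Sections 2 and 3 fix the definitions. Section 4 proves the theorem and shows that the property checked in the proof is also necessary. Section 5 treats the overcomplete and maximum a posteriori (MAP) versions.

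## 2 Background on Partitions and Permutations

Let $\mathcal I=\{1,\dots,m\}$. Given a partition $\psi$ of $\mathcal I$ and a set $S\subset\mathbb R^m$, we write $S_\psi$ for the set of vectors in $S$ that are constant on every cell of $\psi$. Following [1], $\psi$ is a *lifting partition* for the problem $\sup_{\mu\in S}J(\mu)$ if

$$\sup_{\mu\in S}J(\mu)=\sup_{\mu\in S_\psi}J(\mu).$$

For a permutation $\pi$ of $\{1,\dots,n\}$, let $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. When a group acts on $\mathcal I$, two indices are in the same *orbit* if some element of the group sends one to the other. The orbits form a partition of $\mathcal I$.

## 3 Exponential Families with Symmetry

### 3.1 The Variational Problem

Equip $\mathcal X^n$ with the $n$-fold product of a $\sigma$-finite measure on $\mathcal X$, such as counting or Lebesgue measure. Permutations of the coordinates preserve this product measure. A base density $h$ and features $\Phi=(\phi_j)_{j\in\mathcal I}$ define the family

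$$\mathcal F(x\mid\theta)=h(x)\,e^{\langle\theta,\Phi(x)\rangle-A(\theta)},\qquad A(\theta)=\ln\int h(x)\,e^{\langle\theta,\Phi(x)\rangle}\,dx,$$

for $\theta$ in $\Theta=\{\theta\mid A(\theta)<\infty\}$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under $\mathcal F(\cdot\mid\theta)$.

The mean parameter space $\mathcal M$ consists of the vectors $\mathbb E_p\Phi$, where $p$ ranges over the densities under which $\Phi$ is integrable. The dual of $A$ is

$$A^*(\mu)=\sup_{\eta\in\mathbb R^m}\ \langle\eta,\mu\rangle-A(\eta),$$

where $A=+\infty$ outside $\Theta$. The variational problem is

$$\sup_{\mu\in\mathcal M}J_\theta(\mu),\qquad J_\theta(\mu)=\langle\theta,\mu\rangle-A^*(\mu).\tag{1}$$

In [1], the mean $\mathbf m(\theta)=\mathbb E_\theta\Phi$ is taken to exist for every $\theta\in\Theta$. We work in that setting in subsection 4.1 and drop the assumption in subsection 4.2.

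### 3.2 The Lifting Group

Fix a partition $\Delta$ of $\mathcal I$. The *tied* parameters are the elements of $\Theta_\Delta$.

**Definition 1** ([1, Definitions 1 and 2])**.** The lifting group $\mathbb A_\Delta$ consists of the pairs $(\pi,\gamma)$, where $\pi$ permutes the variables and $\gamma$ permutes $\mathcal I$, such that $\gamma$ maps each cell of $\Delta$ to itself and

$$h(x^\pi)=h(x),\qquad \phi_j(x^\pi)=\phi_{\gamma(j)}(x)\qquad\text{for all }x\text{ and }j.$$

We denote by $\varphi$ the partition of $\mathcal I$ into the orbits of $\mathbb A_\Delta$.

## 4 Lifted Variational Inference

### 4.1 The Lifting Theorem

The following is [1, Theorem 4], together with the common value of the two problems.

**Theorem 1.** *For every $\theta\in\Theta_\Delta$, the orbit partition $\varphi$ is a lifting partition for (1). More precisely,*

$$\sup_{\mu\in\mathcal M}J_\theta(\mu)=\sup_{\mu\in\mathcal M_\varphi}J_\theta(\mu)=A(\theta).$$

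*Proof.* **The mean lies in $\mathcal M_\varphi$.** Let $(\pi,\gamma)\in\mathbb A_\Delta$. Since $\theta_j=\theta_{\gamma(j)}$,

$$\langle\theta,\Phi(x^\pi)\rangle=\sum_j\theta_{\gamma(j)}\phi_{\gamma(j)}(x)=\langle\theta,\Phi(x)\rangle.\tag{2}$$

As $h(x^\pi)=h(x)$, the vectors $x^\pi$ and $x$ have the same distribution under $\mathbb P_\theta$. Hence

$$\mathbb E_\theta\,\phi_{\gamma(j)}(x)=\mathbb E_\theta\,\phi_j(x^\pi)=\mathbb E_\theta\,\phi_j(x),\tag{3}$$

so $\mathbf m(\theta)\in\mathcal M_\varphi$.

**The mean is optimal.** Substitute $\eta=\theta+v$ in the definition of $A^*$. Since $A(\theta+v)=A(\theta)+\ln\mathbb E_\theta e^{\langle v,\Phi\rangle}$, with both sides possibly $+\infty$, we get

$$J_\theta(\mu)=A(\theta)+\inf_{v\in\mathbb R^m}\ln\mathbb E_\theta\,e^{\langle v,\Phi-\mu\rangle}.\tag{4}$$

Taking $v=0$ gives $J_\theta(\mu)\le A(\theta)$ for every $\mu$. At $\mu=\mathbf m(\theta)$ the exponent in (4) has mean zero, so by $e^t\ge1+t$ the expectation is at least $1$ for every $v$. Thus $J_\theta(\mathbf m(\theta))=A(\theta)$, and both suprema are attained at $\mathbf m(\theta)$. $\square$

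*Remark.* When written out from the same definitions, the averaging proof establishes six facts before it applies Jensen's inequality:

1. $A$ is invariant under the lifting group.
2. $A^*$ is invariant.
3. $\mathcal M$ is invariant.
4. $A^*$ is convex.
5. $\mathcal M$ is convex.
6. The group average of a vector is constant on orbits.

The first half of our proof is the change of variables used for fact 1, made at the given $\theta$ only. The inequality $e^t\ge1+t$ takes the place of Jensen's inequality. Facts 2–6 are all replaced by the substitution (4). We also obtain the optimal value and a maximizer, which averaging does not supply.

### 4.2 Parameters without a Mean

In a non-regular family, $\Phi$ may fail to be integrable at a boundary point $\theta$ of $\Theta$. Theorem 1 still holds there. We condition on a bounded set, a device familiar from the proof of Cramér's theorem [4, Section 2.2].

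*Proof of Theorem 1 without integrability.* Neither the invariance of $\mathbb P_\theta$, nor (4), nor the bound $J_\theta\le A(\theta)$ used the mean. Let $B_r=\{x\mid\max_j|\phi_j(x)|\le r\}$, with $r$ large enough that $\mathbb P_\theta(B_r)>0$, and put $\mu_r=\mathbb E_\theta[\Phi\mid B_r]$. The lifting group preserves $B_r$, so (3) holds for the conditional distribution and $\mu_r\in\mathcal M_\varphi$. For every $v$,

$$\mathbb E_\theta\,e^{\langle v,\Phi-\mu_r\rangle}\ \ge\ \mathbb E_\theta\big[\mathbb I_{B_r}\,(1+\langle v,\Phi-\mu_r\rangle)\big]\ =\ \mathbb P_\theta(B_r).$$

By (4), $J_\theta(\mu_r)\ge A(\theta)+\ln\mathbb P_\theta(B_r)$, which tends to $A(\theta)$ as $r\to\infty$. $\square$

### 4.3 Characterization of Lifting Partitions

Subsection 4.1 used only one property of $\varphi$: the mean is constant on its cells. Formula (4) shows that, in the interior of $\Theta$, this property is also necessary.

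**Theorem 2.** *Let $\theta$ be an interior point of $\Theta$ and let $\psi$ be any partition of $\mathcal I$. Then $\psi$ is a lifting partition for (1) if and only if $\mathbf m(\theta)\in\mathcal M_\psi$.*

*Proof.* The moment generating function $v\mapsto\mathbb E_\theta e^{\langle v,\Phi\rangle}$ is finite near $0$, so $\mathbf m(\theta)$ exists and is its gradient at $0$. The second half of the proof of Theorem 1 does not use parameter tying. It shows that (1) has value $A(\theta)$, attained at $\mathbf m(\theta)$, which gives sufficiency.

For necessity, suppose that a cell of $\psi$ contains indices $i,j$ with $\mathbb E_\theta\phi_i<\mathbb E_\theta\phi_j$. The function $g(t)=\mathbb E_\theta e^{t(\phi_i-\phi_j)}$ has $g(0)=1$ and $g'(0)<0$, so $g(t)<1$ for some $t>0$. In (4), take $v_i=t$, $v_j=-t$ and all other coordinates zero. Every $\mu\in\mathcal M_\psi$ has $\langle v,\mu\rangle=0$, and therefore

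$$\sup_{\mu\in\mathcal M_\psi}J_\theta(\mu)\le A(\theta)+\ln g(t)<A(\theta).\qquad\square$$

## 5 Overcomplete and MAP Problems

As in [1, Section 5.3], now let $\mathcal X$ be finite, with counting measure, and let every feature be unary or pairwise. The *scope* of a feature is the set of variables on which it actually depends. The scopes of size two are the edges of the graph $\mathcal G$.

An overcomplete index $a$ is an assignment of values to a node or an edge $C$ of $\mathcal G$. Its feature $\phi^o_a(x)$ indicates whether $x$ agrees with $a$, and its parameter is

$$\theta^o_a=\sum_{j:\ \mathrm{scope}(\phi_j)=C}\theta_j\phi_j(x)\qquad\text{for any }x\text{ that agrees with }a.$$

Then $\langle\theta^o,\Phi^o(x)\rangle=\langle\theta,\Phi(x)\rangle$, so $\theta^o$ and $\theta$ describe the same distribution. Let $\mathcal M^o$ and $A^{o*}$ be the mean parameter space and the dual function of the overcomplete family.

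For $(\pi,\gamma)\in\mathbb A_\Delta$, comparing the variables on which the two sides of $\phi_j(x^\pi)=\phi_{\gamma(j)}(x)$ depend gives

$$\mathrm{scope}(\phi_{\gamma(j)})=\pi(\mathrm{scope}(\phi_j)).\tag{5}$$

So $\pi$ permutes the edges of $\mathcal G$, and hence the overcomplete indices: $\pi a$ gives to $\pi(u)$ the value that $a$ gives to $u$. By construction,

$$\phi^o_a(x^\pi)=\phi^o_{\pi a}(x).\tag{6}$$

Let $\varphi^o$ be the orbit partition of this action.

### 5.1 Exact Problems

**Theorem 3** ([1, Theorem 6])**.** *For every $\theta\in\Theta_\Delta$, $\varphi^o$ is a lifting partition for both*

$$\sup_{\mu\in\mathcal M^o}\ \langle\theta^o,\mu\rangle-A^{o*}(\mu)\qquad\text{and}\qquad\sup_{\mu\in\mathcal M^o}\ \langle\theta^o,\mu\rangle.$$

*Proof.* By (6) and the computation (3), $\mathbb E_p\Phi^o\in\mathcal M^o_{\varphi^o}$ whenever the distribution $p$ is invariant under the lifting group. It suffices to give, for each problem, an invariant $p$ whose mean is optimal.

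For the first problem, take $\mathbb P_\theta$ and apply the second half of the proof of Theorem 1 to the overcomplete family. For the second, take the uniform distribution on the maximizers of $\langle\theta,\Phi(x)\rangle$. It is invariant by (2), and it maximizes $\langle\theta^o,\mathbb E_p\Phi^o\rangle=\mathbb E_p\langle\theta,\Phi\rangle$ over all $p$. $\square$

This proof does not need the symmetry of the transformed parameter $\theta^o$.

### 5.2 Relaxed Problems

The optimizer of a relaxation need not be the mean of any distribution on $\mathcal X^n$, so the argument above does not apply to it. For completeness we include the usual averaging proof [1, 3], for which we claim no improvement.

Let $\mathrm{OUTER}\supset\mathcal M^o$ be a convex set that depends only on $\mathcal G$, in the sense that relabeling the nodes relabels the set accordingly. In particular, every automorphism of $\mathcal G$ preserves it.

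**Theorem 4** ([1, Theorem 7])**.** *For every $\theta\in\Theta_\Delta$, $\varphi^o$ is a lifting partition for $\sup_{\tau\in\mathrm{OUTER}}\langle\theta^o,\tau\rangle$.*

*Proof.* Let $(\pi,\gamma)\in\mathbb A_\Delta$, let $a$ be an assignment to $C$, and let $x$ agree with $\pi a$. Then $x^\pi$ agrees with $a$, and (5) gives

$$\theta^o_{\pi a}=\sum_{j:\ \mathrm{scope}(\phi_j)=C}\theta_{\gamma(j)}\phi_{\gamma(j)}(x)=\sum_{j:\ \mathrm{scope}(\phi_j)=C}\theta_j\phi_j(x^\pi)=\theta^o_a.$$

So for $\tau\in\mathrm{OUTER}$, each vector $(\tau_{\pi a})_a$ is feasible and has the same objective value as $\tau$. The same is true of the average of these vectors over $\mathbb A_\Delta$. Applying a group element to this average only reorders its terms, so it is constant on the cells of $\varphi^o$. $\square$

## 6 Conclusion

We proved the lifting theorem of Bui, Huynh and Riedel from one change of variables and one rewriting of the objective. For exact inference, the symmetry of the given distribution is all that has to be checked. At interior parameters, the same formula identifies the lifting partitions as exactly those on whose cells the mean is constant. Averaging over the group remains the natural tool for relaxations, where the model no longer supplies an optimizer.
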